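\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}

\title{A Short Proof of Optimality for the\\ Transactional Conflict Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{transactional conflict} problem, $k\ge2$ transactions clash, and an online algorithm must decide how long to wait for a commit before paying an abort cost $B$. For the \emph{requestor wins} policy, Alistarh, Haider, K\"ubler and Nadiradze used Lagrange multipliers to derive optimal randomized strategies among those that wait at most $B/(k-1)$, with and without knowledge of the mean remaining time.

We give a short, self-contained proof of their theorem for all $k$ at once. It rests on one observation: if the remaining time has a suitable Pareto distribution, then every strategy has expected cost exactly $B$. For $k\ge3$ and known mean, the published formulas contain errors, and we prove the corrected statement. We also show that the limit $B/(k-1)$ is a real restriction when the mean is known and small, and we find the optimum without it.
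\end{abstract}

\section{Introduction}

Many online problems ask when to stop paying a running cost and accept a lump sum instead. The prototype is \emph{ski rental}~\cite{snoopy,karlin}. Alistarh, Haider, K\"ubler and Nadiradze~\cite{ahkn} found a new problem of this kind in transactional memory. A running transaction holds data that $k-1$ others are waiting for. Under the \emph{requestor wins} policy, it receives a grace period $x$ and is aborted if it has not committed by then. A commit at time $y$ costs $(k-1)y$. An abort costs $B+kx$, because the work done during the grace period is also lost.

The main result of~\cite{ahkn}, stated there as Theorem~5 for $k=2$ and Theorem~6 for $k\ge3$, identifies the optimal random grace period in $[0,B/(k-1)]$. It covers the case where nothing is known about $y$ and the case where its mean is known. We call strategies with this range \emph{capped}.

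\paragraph{Contribution} We prove the following.
\begin{itemize}
\item Both theorems have a single short proof (Section~\ref{sec:wins}). The lower bounds hold for all capped strategies, including those without a density. When the mean is unknown, they hold for uncapped strategies too. For known mean, we correct a misprint for $k=2$, and the density, threshold and ratio for $k\ge3$ (Section~\ref{sec:discussion}).
\item When the mean is known and small, an uncapped strategy beats every capped one. We find the exact uncapped optimum (Section~\ref{sec:uncapped}).
\item The same proof handles capped strategies in the \emph{requestor aborts} variant, with the benchmark used in~\cite{ahkn} (Section~\ref{sec:aborts}).
\end{itemize}

\paragraph{Techniques} The derivation in~\cite{ahkn} dualizes the adversary's problem, imposes the dual constraints as equalities, and solves the resulting differential equation. It then substitutes the solution back and compares the corners of a linear program. This is done once for $k=2$ and again for $k\ge3$.

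We replace these steps with one input distribution. Extending the grace period from $x$ to $x+dx$ adds $k\,dx$ to the cost of an abort, while a commit at that moment saves $B+x$. The two effects cancel when commits occur at rate $k/(B+x)$, that is, when the remaining time exceeds $y$ with probability $(1+y/B)^{-k}$. After a reweighting, this gives a distribution on which all strategies have the same expected ratio. We never have to integrate to find that ratio or the relevant mean: we read them off from the two strategies whose optimality we are proving.

\section{Related Work}

Ski rental goes back to Karlin, Manasse, Rudolph and Sleator~\cite{snoopy}, and the randomized ratio $e/(e-1)$ is due to Karlin, Manasse, McGeoch and Owicki~\cite{karlin}. Khanafer, Kodialam and Puttaswamy~\cite{khanafer} added moment constraints and treated them by the Lagrangian method that~\cite{ahkn} adapts.

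The closest work is~\cite{ahkn} itself, and we know of no other derivation of its requestor-wins theorem. The model and the form of the optimal capped strategies come from there. Our Lemma~\ref{lem:upper} is, in essence, a direct check of their differential equation. What is new is the proof of optimality.

That proof follows Yao's averaging principle~\cite{yao,bey}. It is modeled on the folklore fact that all ski rental strategies cost the same against an exponential season length of mean $B$. Reweighting inputs by their offline cost is also a standard device. For ski rental under subsampling, Banerjee, Jiang and Munagala~\cite{bjm} use a weighted-integral condition on cost curves in a similar role, and they show that buying after the break-even time can help. Strategies that never buy with positive probability also arise in finite-horizon ski rental~\cite{hjs}. Our proofs do not depend on any of these results.

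\section{Model and Preliminaries}

Fix an integer $k\ge2$ and an abort cost $B>0$, and write
\[
m=k-1,\qquad L=B/m .
\]
For a grace period $x\in[0,\infty]$ and a remaining time $y\in(0,\infty)$, the online and offline costs are
\[
c(x,y)=\begin{cases} my, & y<x,\\ B+kx, & y\ge x,\end{cases}
\qquad\qquad \OPT(y)=\min\{my,B\}.
\]
A \emph{strategy} is a random variable $X\in[0,\infty]$, drawn independently of the input. It is \emph{capped} if $X\le L$. Its ratio on input $y$ is
\[
r_X(y)=\E[c(X,y)]\,/\,\OPT(y).
\]
As in~\cite{ahkn}, the objectives for unknown mean and for known mean $\mu>0$ are
\[
\CR(X)=\sup_{y>0} r_X(y),\qquad \CR_\mu(X)=\sup_{D}\E[r_X(D)],
\]
where $D$ ranges over positive random variables with mean $\mu$.

Since $c\ge\OPT$, we always have $r_X\ge1$. A capped strategy aborts on every input $y\ge L$, and $\OPT(y)=B$ on all such inputs. Hence
\begin{equation}\label{eq:flat}
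r_X(y)=r_X(\min\{y,L\})\qquad\text{for every capped }X.
\end{equation}
Measuring time and cost in units of $B$ preserves all ratios and replaces $\mu$ by $\mu/B$. We therefore take $B=1$ in all lemmas and proofs.

\section{Analysis for Requestor Wins}\label{sec:wins}

Let $q=(1+1/m)^m$, so that $q=2$ for $k=2$ and $q>2$ for $k\ge3$. Put
\[
\rho=\frac{q}{q-1},\qquad
\lambda=\begin{cases}\dfrac{1}{2(\ln4-1)}, & k=2,\\[2ex] \dfrac{k-2}{2(q-2)}, & k\ge3.\end{cases}
\]
Let $X_0$ and $X_1$ be the capped strategies with the following densities on $[0,L]$:
\[
p_0(x)=\frac{m(1+x/B)^{k-2}}{B(q-1)},\qquad
p_1(x)=\begin{cases}\dfrac{\ln(1+x/B)}{B(\ln4-1)}, & k=2,\\[2ex]
\dfrac{m\big((1+x/B)^{k-2}-1\big)}{B(q-2)}, & k\ge3.\end{cases}
\]

\begin{theorem}[Theorems 5 and 6 of~\cite{ahkn}, corrected]\label{thm:main}
Let $k\ge2$ and $B>0$.
\begin{enumerate}
\item The minimum of $\CR(X)$ over all strategies is $\rho$, and $X_0$ attains it.
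\item For every $\mu>0$, the minimum of $\CR_\mu(X)$ over capped strategies is
\[
\min\{\rho,\;1+\lambda\mu/B\}.
\]
It is attained by $X_1$ if $\mu/B\le(\rho-1)/\lambda$, and by $X_0$ if $\mu/B\ge(\rho-1)/\lambda$.
\end{enumerate}
\end{theorem}

For $k=2$, the strategy $X_0$ is uniform on $[0,B]$, its ratio is $\rho=2$, and the threshold $(\rho-1)/\lambda$ is $2(\ln4-1)$. For $k\ge3$, the threshold is $\frac{2(q-2)}{(k-2)(q-1)}$.

\subsection{The Two Strategies}

\begin{lemma}\label{lem:upper}
For all $y>0$, we have $r_{X_0}(y)=\rho$ and $r_{X_1}(y)=1+\lambda\min\{y,L\}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:flat}, we may assume $y\le L$, so that $\OPT(y)=my$. If $F$ is the distribution function of either strategy, its expected cost is
\[
C(y)=\int_0^y(1+kx)F'(x)\,dx+my\,(1-F(y)).
\]
Thus $C(0)=0$ and $C'=m+(1+y)F'-mF$. The three cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
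\begin{tabular}{lll}
\toprule
Strategy & $F(y)$ & $(1+y)F'-mF$\\
\midrule
$X_0$ & $\big((1+y)^m-1\big)/(q-1)$ & $m(\rho-1)$\\
$X_1$, $k=2$ & $\big((1+y)\ln(1+y)-y\big)/(\ln4-1)$ & $2m\lambda y$\\
$X_1$, $k\ge3$ & $\big((1+y)^m-1-my\big)/(q-2)$ & $2m\lambda y$\\
\bottomrule
\end{tabular}
\end{center}
In each row $F(L)=1$, which confirms that the nonnegative functions $p_0$ and $p_1$ are densities. Integrating $C'$ gives $C(y)=\rho\,my$ for $X_0$ and $C(y)=(1+\lambda y)\,my$ for $X_1$.
\end{proof}

\subsection{A Distribution on Which All Strategies Tie}

\begin{lemma}\label{lem:tie}
There is a positive random variable $Z$ such that $\E[r_X(Z)]=\rho$ for every strategy $X$.
\end{lemma}

\begin{proof}
Let $\Pr[Y>y]=(1+y)^{-k}$, so that $Y$ has density $f(y)=k(1+y)^{-k-1}$. For finite $x$,
\[
\E[c(x,Y)]=\int_0^x my\,f(y)\,dy+(1+kx)(1+x)^{-k}.
\]
The right side equals $1$ at $x=0$, and its derivative is
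\[
f(x)\,\big[\,mx+(1+x)-(1+kx)\,\big]=0 .
\]
So $\E[c(x,Y)]=1$ for every finite $x$. Letting $x\to\infty$ in the formula gives the same value for $x=\infty$.

Let $Z$ have density $\OPT(y)f(y)/\E[\OPT(Y)]$. By Tonelli's theorem, every strategy $X$ satisfies
\[
\E[r_X(Z)]=\frac{\E[c(X,Y)]}{\E[\OPT(Y)]}=\frac1{\E[\OPT(Y)]}.
\]
This number does not depend on $X$. Taking $X=X_0$ shows that it is $\rho$.
\end{proof}

\subsection{Optimality}

It remains to give the hard distribution the prescribed mean, which we do by mixing it with a constant.

\begin{lemma}\label{lem:mix}
Suppose that $\E[r_X(W)]=\rho$ for a positive random variable $W$ with finite mean $\nu$. Then $\CR_\mu(X)\ge\min\{\rho,\,1+(\rho-1)\mu/\nu\}$ for every $\mu>0$.
\end{lemma}

\begin{proof}
Take $0<\theta<\min\{1,\mu/\nu\}$. Let $D$ equal $W$ with probability $\theta$, and the positive constant $(\mu-\theta\nu)/(1-\theta)$ otherwise. Then $\E[D]=\mu$. Since $r_X\ge1$, we have $\E[r_X(D)]\ge1+(\rho-1)\theta$. Now let $\theta$ increase to $\min\{1,\mu/\nu\}$.
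\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives $\CR(X_0)=\CR_\mu(X_0)=\rho$ and $\CR_\mu(X_1)\le1+\lambda\mu$. Lemma~\ref{lem:tie} gives $\CR(X)\ge\rho$ for every $X$, which proves part~1.

For part~2, let $W=\min\{Z,L\}$. By~\eqref{eq:flat} and Lemma~\ref{lem:tie}, every capped $X$ has $\E[r_X(W)]=\rho$. For $X=X_1$, this reads
\[
1+\lambda\,\E[W]=\rho .
\]
So Lemma~\ref{lem:mix} applies with $\nu=(\rho-1)/\lambda$, and gives $\CR_\mu(X)\ge\min\{\rho,1+\lambda\mu\}$ for every capped $X$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison with the Published Statement} We refer to the April 2018 arXiv version of~\cite{ahkn}. The density $p_0$ agrees with it for every $k$, as do the ratios and the threshold for $k=2$. There are two corrections.
\begin{itemize}
\item Theorem~5 there prints $\ln\frac{B+x}{x}$ in the density for known mean. Its proof ends with $\ln\frac{B+x}{B}$, which is correct and is our $p_1$.
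\item The function given for known mean in Theorem~6 there is not a density: its value at $x=0$ is $-3(k-1)/(B(q-1))$. The cause is the upper bound derived for the multiplier $\lambda_2$, which is $4\lambda/B$ in place of $\lambda/B$. The correct density is $p_1$, with ratio $1+\lambda\mu/B$, and the correct threshold is twice the printed one.
\end{itemize}

\paragraph{Ties} We let the transaction abort when $x=y$, as in Section~5 of~\cite{ahkn}. Section~4.1 there lets it commit. Theorem~\ref{thm:main} holds under that convention too. The lemmas are unaffected, since $X_0$, $X_1$ and $Y$ have densities. For capped $X$, the ratio $r_X$ is still constant on $(L,\infty)$. So we apply Lemma~\ref{lem:mix} to $\min\{Z,L+\varepsilon\}$, whose mean is at most $(\rho-1)/\lambda+\varepsilon$, and let $\varepsilon\to0$.

\paragraph{Form of the Adversary} The objective in~\cite{ahkn} is written for distributions with a density on $[0,L]$ and one atom in $[L,\infty)$. The variable $W$ has this form, and such distributions suffice for our lower bound. If $\mu\ge\E[W]$, move the atom of $W$ to the right until the mean is $\mu$. If $\mu<\E[W]$, the constant $z$ in the proof of Lemma~\ref{lem:mix} tends to $0$, and we may replace it by a uniform variable on $(0,2z)$.

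\section{Extensions}

\subsection{Requestor Wins without the Cap}\label{sec:uncapped}

The cap is built into the cost function of~\cite{ahkn}, where it is treated as harmless. Part~1 of Theorem~\ref{thm:main} confirms this when the mean is unknown. When the mean is known, the cap can matter. Let $X_2$ follow $X_1$ with probability $m/(\lambda+m)$ and never abort otherwise, and put
\[
\lambda'=\frac{\lambda m}{\lambda+m}<\lambda .
\]

\begin{theorem}\label{thm:uncapped}
For all $k\ge2$ and $B,\mu>0$, the minimum of $\CR_\mu(X)$ over all strategies is $\min\{\rho,\,1+\lambda'\mu/B\}$. It is attained by $X_2$ if $\mu/B\le(\rho-1)/\lambda'$, and by $X_0$ otherwise.
\end{theorem}

\begin{proof}
Never aborting has ratio $1+m\max\{y-L,0\}$. By Lemma~\ref{lem:upper},
\[
r_{X_2}(y)=1+\lambda'\min\{y,L\}+\lambda'\max\{y-L,0\}=1+\lambda'y .
\]
Hence $\CR_\mu(X_2)=1+\lambda'\mu$, while $\CR_\mu(X_0)=\rho$. Applying Lemma~\ref{lem:tie} to $X_2$ gives $\E[Z]=(\rho-1)/\lambda'$. Lemma~\ref{lem:mix} with $W=Z$ then gives the matching lower bound for every strategy.
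\end{proof}

So the cap loses something exactly when $\mu/B<(\rho-1)/\lambda'$. For $k=2$, removing it lowers the coefficient of $\mu/B$ from about $1.294$ to $1/(2\ln4-1)\approx0.564$. The price is that $\CR(X_2)=\infty$, so $X_2$ has no guarantee if the mean is unknown.

\subsection{Requestor Aborts}\label{sec:aborts}

In this variant an abort costs $m(B+x)$ in place of $B+kx$. Following the proof of Theorem~3 in~\cite{ahkn}, we keep the cap $L$ and the benchmark $\min\{my,B\}$. For $k\ge3$, this benchmark can be smaller than the clairvoyant cost $m\min\{y,B\}$.

\begin{theorem}\label{thm:aborts}
Let $a=e^{1/m}$ and $b=a-1-1/m$. With abort cost $m(B+x)$ and benchmark $\min\{my,B\}$, Theorem~\ref{thm:main} holds with
\[
\rho=\frac a{a-1},\qquad \lambda=\frac1{2b},\qquad
p_0(x)=\frac{e^{x/B}}{B(a-1)},\qquad p_1(x)=\frac{e^{x/B}-1}{Bb}.
\]
\end{theorem}

\begin{proof}
Both $r_X\ge1$ and~\eqref{eq:flat} still hold. In Lemma~\ref{lem:upper}, we now have $C'=m(1+F'-F)$. The two distribution functions are $(e^y-1)/(a-1)$ and $(e^y-1-y)/b$. They equal $1$ at $L$, and $F'-F$ equals $\rho-1$ and $2\lambda y$ respectively, so the lemma holds. In Lemma~\ref{lem:tie}, take $\Pr[Y>y]=e^{-y}$, which gives $\E[c(x,Y)]=m$ for every $x\in[0,\infty]$. The rest of the proof is unchanged.
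\end{proof}

These are the densities and ratios found in~\cite{ahkn}. The threshold is $\mu/B=2b/(a-1)$, which corrects the condition printed in Theorem~3 there. For $k=2$ it equals $2(e-2)/(e-1)$, the threshold of~\cite{khanafer}.

\section{Conclusion}

The optimality of the capped requestor-wins strategies follows from two derivatives. One computes the ratios of the two strategies, and the other shows that all strategies tie against a Pareto input. The same two facts also give the optimum without the cap. We have not revisited the deterministic bound, the throughput and progress corollaries, or the experiments of~\cite{ahkn}.

\end{document}
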